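# The Matrix-Vector Complexity of Marginal Likelihood Optimisation for Iterative Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian processes (Rasmussen and Williams, 2006) predict well only if their hyperparameters suit the data, and these are usually fitted by maximising the marginal likelihood. On large datasets, iterative methods do so using products of the kernel matrix with vectors (Gardner et al., 2018). Lin et al. (2024a) organise this computation into three levels: an optimiser takes $T$ steps, each step estimates a gradient from $s$ probe vectors, and each probe needs a linear solve to tolerance $\tau$. At condition number $\kappa$, this amounts to about $Ts\sqrt\kappa\log(1/\tau)$ products. They found that fixing the probes and warm starting the solver removes much of this cost (see also Lin et al., 2024b). However, their theorem needs exponentially many probes, assumes a conservative gradient field, and does not count solver iterations. It leaves open how much of the cost is necessary.

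Existing theory addresses parts of the problem. Anitescu et al. (2012) and Stein et al. (2013) analyse fixed probes with exact solves. Wenger et al. (2022) bound the error of a single evaluation, Potapczynski et al. (2021) trade solver bias for variance, and Arbel and Mairal (2022) analyse warm starts in general bilevel problems. Unbiased estimating equations avoid exact solves at some loss of statistical efficiency (Rao, 1971; Sun and Stein, 2016; Anitescu et al., 2017). Lower bounds are known for linear systems and traces (Braverman et al., 2020; Chewi et al., 2023). In particular, one solve can require order $\sqrt\kappa\log(1/\tau)$ products (Dereziński et al., 2026). These bounds do not settle the question, because an optimiser need not compute either quantity.

In this work, we determine the cost of the whole optimisation. Suppose that the law of the targets is within Kullback–Leibler divergence $\Delta$ of the model. For sums of kernels with $d$ well-identified weights, we show that
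$$
\Theta\Big(\sqrt\kappa\,\big(d/\gamma+\log(2+\Delta)\big)\Big)
$$
products are sufficient (Theorem 1) and necessary (Theorem 2) to come within $\gamma$ of the global maximum. The number of data points does not appear, and the required solver accuracy is set by the misspecification. For fixed $d$ and $\gamma$, a correct model is therefore trained at the cost of a constant number of constant-accuracy solves. The upper bound is attained by warm starts, needs no conservative field, and extends to nonlinear kernel families with an additive overhead. The lower bound covers all adaptive randomised algorithms. Finally, once $\Delta$ is large compared with the effective sample size, the cost can become linear in the number of data points (Theorem 3). To our knowledge, these are the first matching bounds for this problem.

## 2 Gaussian Process Models and Their Marginal Likelihood

Let $y\in\mathbb R^n$ be the targets and $H_\theta$ the kernel matrix plus the noise covariance. The hyperparameters lie in a compact convex set $\Theta\subset\mathbb R^d$ with non-empty interior. With $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$, the log marginal likelihood (up to a constant) and its derivatives are
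$$
\mathcal L(\theta)=-\tfrac12y^{\mathsf T}H_\theta^{-1}y-\tfrac12\log\det H_\theta,\qquad
\partial_i\mathcal L(\theta)=\tfrac12\big\langle H_\theta^{-1}(\partial_iH_\theta)H_\theta^{-1},\,yy^{\mathsf T}-H_\theta\big\rangle.\tag{1}
$$
The law $\mathcal D$ of $y$ need not be Gaussian. It has *misspecification at most $\Delta$* if $\mathrm{KL}(\mathcal D\,\|\,\mathcal D_\star)\le\Delta$, where $\mathcal D_\star=\mathcal N(0,H_{\theta_\star})$ for some unknown $\theta_\star\in\Theta$.

Fix a reference point $\theta_\circ\in\Theta$ and scale the problem so that $H_\circ=H_{\theta_\circ}$ has its spectrum in $[1,\kappa]$. Put $\bar E_\theta=H_\circ^{-1/2}H_\theta H_\circ^{-1/2}$. We use two norms on hyperparameters. The first, $|u|$, is chosen by the user. The second is the Fisher norm $\|u\|=\|D\bar E_{\theta_\circ}[u]\|_F$, whose unit is about one standard error.

**Definition.** A $C^3$ model is *$(\Lambda,N)$-regular* if the following hold for all $\theta,\theta'\in\Theta$, all directions, and $k=1,2,3$.

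- **(R1)** $\Lambda^{-1}I\preceq\bar E_\theta\preceq\Lambda I$ and $|\theta-\theta'|\le\Lambda$.
- **(R2)** $D^k\bar E_\theta[u_1,\dots,u_k]$ has operator norm at most $\Lambda|u_1|\cdots|u_k|$ and Frobenius norm at most $\Lambda\|u_1\|\,|u_2|\cdots|u_k|$.
- **(R3)** $\|\bar E_\theta-\bar E_{\theta'}\|_F\ge\|\theta-\theta'\|/\Lambda$ and $\|u\|^2\ge N|u|^2$.

We call $N$ the effective sample size. The model is *affine* if $H_\theta$ is affine in $\theta$.

For example, let $H_\theta=\sum_i\theta_iK_i$ with arbitrary $K_i\succeq0$, where $\Theta=[\Lambda^{-1},\Lambda]^d$ and $\theta_\circ=(1,\dots,1)$. This model is regular for $|u|=\max_i|u_i|$, and $2/N$ is the largest diagonal entry of the inverse Fisher information at $\theta_\circ$.

For Matérn kernels with log-hyperparameters in a box, the derivatives of the spectral density are bounded by multiples of the density. This gives (R1) and the operator norm bounds for arbitrary inputs. The rest follows, with $N=c^2n$, if $\|\bar E_\theta-\bar E_{\theta'}\|_F\ge c\sqrt n\,|\theta-\theta'|$. Identifiability conditions of this kind are standard in increasing-domain asymptotics (Bachoc, 2014).

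### 2.1 The Cost of Iterative Optimisation

An algorithm knows $y$, $\Theta$, $\theta_\circ$, $|\cdot|$ and the numbers $\kappa,\Lambda,\Delta,\gamma$. A *product* is one evaluation of $H_\theta v$, $(\partial_iH_\theta)v$ or $\nabla_\theta(w^{\mathsf T}H_\theta v)$ at adaptively chosen arguments. Automatic differentiation makes these comparable in cost. Arithmetic is exact. An algorithm *succeeds* if its output $\tilde\theta$ satisfies
$$
\mathcal L(\tilde\theta)\ge\max_{\theta\in\Theta}\mathcal L(\theta)-\gamma\tag{2}
$$
with probability at least $0.9$ over $y$ and its own randomness. The error $\gamma$ is measured in total, not per data point.

## 3 Optimal Warm Start Marginal Likelihood Optimisation

A solver error of relative size $\tau$ can shift the conventional gradient estimate by order $\tau n$, while the gradient itself fluctuates by order $\sqrt n$. This appears to force $\tau$ to shrink with $n$. Following Sun and Stein (2016), we make the same error in both terms of the gradient. The difficulty is to preserve this cancellation while the solver is warm started along a path which depends on the data.

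**Whitening.** We choose a polynomial $R$ in $H_\circ$, of degree $O(\sqrt\kappa)$, such that $RH_\circ^{1/2}$ has its spectrum in $[\frac12,\frac32]$. Replacing $y$ and $H_\theta$ by $\tilde y=Ry$ and $E_\theta=RH_\theta R$ changes $\mathcal L$ only by a constant. Each product with $E_\theta$ costs $O(\sqrt\kappa)$ original products. Using one probe, we also choose coordinates in which the Fisher norm is Euclidean up to constants.

**Initialisation.** For anchor points $\vartheta_j\in\Theta$ and a probe $z\sim\mathcal N(0,I)$, we approximately solve moment equations of the type used by Anitescu et al. (2017),
$$
\Psi_j(\theta)_i=\tilde y^{\mathsf T}(\partial_iE_{\vartheta_j})\tilde y-z^{\mathsf T}(\partial_iE_{\vartheta_j})E_\theta z=0.\tag{3}
$$
Once $R(\partial_iE_{\vartheta_j})z$ and $Rz$ are stored, evaluating (3) takes a single original product. One anchor suffices for affine models.

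**Linear System Solver.** We then draw a new probe $z$ and keep it fixed. At step $t$, we apply a constant number of Richardson iterations to
$$
E_{\theta_t}\,[\,v,\ w,\ z'\,]=[\,\tilde y,\ z,\ E_{\theta_t}z\,],\tag{4}
$$
starting from the previous outputs, or from zero if $t=0$. Denote the outputs by $v_t,w_t,z_t$.

**Gradient Estimator.** We use
$$
(g_t)_i=\tfrac12v_t^{\mathsf T}(\partial_iE_{\theta_t})v_t-\tfrac12w_t^{\mathsf T}(\partial_iE_{\theta_t})z_t+\hat e_i.\tag{5}
$$
The third system in (4) has the known solution $z$, but we deliberately use its inexact solution. If $\theta$ is held fixed, the solver is a linear map $P$. When $\tilde y\sim\mathcal N(0,E_\theta)$, both quadratic terms in (5) then have mean $\frac12\operatorname{tr}(P^{\mathsf T}(\partial_iE_\theta)PE_\theta)$, however inaccurate $P$ is. The offset $\hat e$ estimates the sampling error of the fixed probe. It is computed once, by multilevel trace estimation (Hallman and Troester, 2022).

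**Iterative Optimiser.** We run projected gradient ascent for $O(\log(2+\Delta)+\log(d/\gamma))$ steps, rounding the iterates to a grid. We then repeat the ascent once from its output, with a new probe and offset.

**Theorem 1.** *For every $\Lambda$ there is a constant $C$ with the following property. Let $\gamma\in(0,1]$ and $N\ge C(\Delta+d^2/\gamma)$. The algorithm above succeeds on every $(\Lambda,N)$-regular model and every law with misspecification at most $\Delta$. For affine models, it uses at most*
$$
C\sqrt\kappa\,\big(d/\gamma+\log(2+\Delta)\big)
$$
*products. For other models, the initialisation adds at most $C^d(\sqrt\kappa+\log n)$ products.*

Appendices A.1–A.3 specify the parameters and give the proof. The theorem also says that difficult targets are rare. The vectors $y$ on which (2) has probability below $0.9$ form a set of $\mathcal D_\star$-measure less than $e^{-\Delta}$. Otherwise, conditioning on this set would give a law with misspecification at most $\Delta$ on which the algorithm fails.

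## 4 Lower Bounds

Neither term in Theorem 1 can be removed, even by recycling Krylov subspaces, learning preconditioners from products, or changing the trace estimator.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge36$, $d\ge1$ and $0<\gamma\le c$. For all sufficiently large $N$ and all $\Delta\in[0,N]$, any algorithm which succeeds on all affine $(2,N)$-regular models with misspecification at most $\Delta$ needs*
$$
c\sqrt\kappa\,\big(d/\gamma+\log(2+\Delta)\big)
$$
*products in the worst case.*

The hard instances in Appendix A.4 have Gaussian targets, and only noise variances are optimised. For the first term, we hide the scale of an inverse Wishart kernel matrix. For the second, we perturb the covariance of the targets in a direction which moves the maximiser but is invisible to polynomials of low degree.

The assumption that $\Delta$ is at most a small multiple of $N$ is also needed (Appendix A.5).

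**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $d=1$, $\kappa=2$, $\gamma=1/20$ and all large even $n$, succeeding on all affine $(5,cn)$-regular models with misspecification at most $Cn$ requires $cn$ products.*

## 5 Conclusion

We characterised the number of products needed to maximise the marginal likelihood. The factor $\sqrt\kappa$ from the solver is unavoidable, the costs of the estimator and the optimiser add, and the latter is logarithmic in the misspecification. Warm starts with one fixed, calibrated probe attain this cost. We have not optimised constants or run experiments. The upper bound excludes hyperparameters which cannot be estimated consistently, and the lower bounds do not restrict methods which read matrix entries directly.

## Appendix A. Mathematical Derivations

In A.1–A.3, $c$ and $C$ denote positive constants which depend only on $\Lambda$ and may change between lines. Set
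$$
h=C_1(\Delta+d^2/\gamma),\qquad\omega=\sqrt{h/N}.
$$
The large constant $C_1$ is chosen after the constants in all error bounds. The assumption on $N$ then makes $\omega$ as small as required.

Call an event *negligible* if its probability is at most $e^{-h}$ when $y\sim\mathcal D_\star$. By the data processing inequality, its probability when $y\sim\mathcal D$ is at most $(\Delta+\log2)/h\le1/C_1$. This remains true for events which involve independent probes. We will exclude a bounded number of negligible events, and four further events of probability at most $0.01$ each.

### A.1 Preliminaries

**Lemma 4.** *Let $g\sim\mathcal N(0,I)$, $h\ge k\ge1$ and $\|M\|_h=\sqrt h\|M\|_F+h\|M\|_{\rm op}$. Let $(M_t)$ be indexed by a subset of the unit ball of a $k$-dimensional normed space. If it is bounded by $a$ and $a$-Lipschitz in $\|\cdot\|_h$, then*
$$
\sup_t|g^{\mathsf T}M_tg-\operatorname{tr}M_t|\le Ca
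$$
*with probability at least $1-e^{-h}$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$
\mathbb P\big(|g^{\mathsf T}Mg-\operatorname{tr}M|>Cj\|M\|_h\big)\le e^{-10jh}\qquad(j\ge1).
$$
Take $2^{-j}$-nets of size at most $5^{jk}$. Apply the bound with $j=1$ to the first net. For $j\ge2$, apply it to the increment between each point of the $j$-th net and its nearest point in the previous net. The failure probabilities sum to at most $e^{-h}$, and the deviations along any chain sum to at most $Ca\sum_jj2^{-j}$. ∎

**Whitening.** Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $\pi_a$ be the degree-$\ell$ Chebyshev polynomial for $[1+a^2,\kappa+a^2]$, normalised by $\pi_a(0)=1$. It is bounded by $2\rho^\ell$ on that interval. Since $x^{-1/2}=\frac2\pi\int_0^\infty(x+a^2)^{-1}da$, the polynomial
$$
\phi(x)=\frac2\pi\int_0^\infty\frac{1-\pi_a(x+a^2)}{x+a^2}\,da
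$$
satisfies $|\sqrt x\,\phi(x)-1|\le2\rho^\ell$ on $[1,\kappa]$. Thus $R=\phi(H_\circ)$ is as required for some $\ell=O(\sqrt\kappa)$. Conditions (R1)–(R3) hold for $E$ with $4\Lambda$ in place of $\Lambda$, and the misspecification is unchanged. Write $E_\star=E_{\theta_\star}$. Under $\mathcal D_\star$, we have $\tilde y=E_\star^{1/2}g$ with $g$ standard normal.

**Uniform Deviations.** Consider a product of boundedly many factors, each equal to $E_\star^{1/2}$, $E^{\pm1}$, $DE$ or $D^2E$, evaluated at $\theta$ or $\theta'$. If it contains one direction $u$ in total, with $\|u\|\le1$, then its Frobenius and operator norms are at most $C$ and $C/\sqrt N$. If it contains two such directions $u,w$, the bounds are $C/\sqrt N$ and $C/N$. By (R2), differentiating in $\theta$ or $\theta'$ along a $|\cdot|$-unit vector preserves these bounds. Lemma 4, with $k\le4d$, shows that outside a negligible event
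$$
\sup_{\theta,\theta',u,w}|g^{\mathsf T}Mg-\operatorname{tr}M|\le
\begin{cases}C\sqrt h&\text{for one direction},\\ C\omega&\text{for two directions}.\end{cases}\tag{6}
$$
The same holds for sums of boundedly many such products.

**Coordinates.** Draw an independent $g\sim\mathcal N(0,I)$ and compute the $d$ vectors $(\partial_iE_{\theta_\circ})g$. By (6), the norm $u\mapsto\|DE_{\theta_\circ}[u]g\|_2$ is equivalent to the Fisher norm up to absolute constants. We condition on this probe and use coordinates in which this norm is Euclidean. From now on $\|\cdot\|$ denotes this norm, which changes $\Lambda$ and $N$ only by constant factors.

**Lemma 5.** *For any $h$ with $4d\le h\le cN$, the following hold with $\mathcal D_\star$-probability at least $1-2e^{-h}$. For all $\theta\in\Theta$,*
$$
\mathcal L(\theta)-\mathcal L(\theta_\star)\le C\sqrt h\,\|\theta-\theta_\star\|-c\|\theta-\theta_\star\|^2.
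$$
*Moreover, $cI\preceq-\nabla^2\mathcal L\preceq CI$ on $\mathcal B=\{\theta\in\Theta:\|\theta-\theta_\star\|\le c\sqrt N\}$.*

*Proof.* The mean of $\mathcal L(\theta_\star)-\mathcal L(\theta)$ is a Gaussian KL divergence. By (R1) and (R3), it is at least $c\|E_\theta-E_\star\|_F^2\ge c\|\theta-\theta_\star\|^2$. Put $A_\theta[u]=E_\theta^{-1}DE_\theta[u]E_\theta^{-1}$. The derivative of $\mathcal L-\mathbb E\mathcal L$ along a unit vector $u$ is $\frac12\langle A_\theta[u],\tilde y\tilde y^{\mathsf T}-E_\star\rangle$, which (6) bounds by $C\sqrt h$. This proves the first claim.

Differentiating (1) gives
$$
2D^2\mathcal L(\theta)[u,u]=-\langle A_\theta[u],DE_\theta[u]\rangle+\langle DA_\theta[u,u],\tilde y\tilde y^{\mathsf T}-E_\star\rangle+\langle DA_\theta[u,u],E_\star-E_\theta\rangle.
$$
Condition (R3) implies $\|DE_\theta[u]\|_F\ge c$, so the first term lies in $[-C,-c]$. The second has magnitude at most $C\omega$ by (6), and the third at most $C\|\theta-\theta_\star\|/\sqrt N$. ∎

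In particular, a global maximiser $\hat\theta$ lies within $C\sqrt h$ of $\theta_\star$.

### A.2 Initialisation

Cover $\Theta$ by convex cells $\Theta_1,\dots,\Theta_J\subseteq\Theta$ with anchors $\vartheta_j\in\Theta_j$ such that, writing $B_j=DE_{\vartheta_j}$,
$$
\|DE_\theta[u]-B_j[u]\|_F\le c_0\|u\|\qquad(\theta\in\Theta_j)\tag{7}
$$
for a small constant $c_0$. By (R1) and (R2), intersections of $\Theta$ with $J\le C^d$ small $|\cdot|$-balls suffice. For affine models, take $J=1$.

In each cell, start at the anchor and take $C\log(2n)$ steps $\theta\mapsto\Pi_{\Theta_j}(\theta+\alpha_0\Psi_j(\theta))$. Here $\Pi$ is the Euclidean projection and $\alpha_0$ is a small constant. Among the $J$ end points, return one which minimises $\psi(\theta)=\max_j\|\Psi_j(\theta)\|$.

**Lemma 6.** *Outside negligible events, the returned point lies within $C\sqrt h$ of $\theta_\star$. The cost is $O(Jd\sqrt\kappa+J\log n)$ products in general, and $O(d\sqrt\kappa)$ for affine models.*

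*Proof.* At $\theta_\star$, both terms of (3) have the same mean under $\mathcal D_\star$. Hence (6) gives $\psi(\theta_\star)\le C\sqrt h$. It also gives, for all $\theta\in\Theta$ and unit vectors $u,w$,
$$
\big|u^{\mathsf T}D\Psi_j(\theta)w+\langle B_j[u],DE_\theta[w]\rangle\big|\le C\omega.\tag{8}
$$
Thus every $\Psi_j$ is $C$-Lipschitz, and by (7) we have $u^{\mathsf T}D\Psi_ju\le-c$ on $\Theta_j$. It follows that $\|I+\alpha_0D\Psi_j\|_{\rm op}^2\le1-2c\alpha_0+C\alpha_0^2$ there, so each step is a contraction.

In a cell containing $\theta_\star$, a step moves $\theta_\star$ by at most $C\sqrt h$. The diameter of $\Theta$ is at most $C\sqrt n$ by (R1) and (R3). The end point in this cell is therefore within $C\sqrt h$ of $\theta_\star$, and it has $\psi\le C\sqrt h$.

Conversely, take any $\theta\in\Theta$ and put $u=\theta-\theta_\star$ and $X=E_\theta-E_\star=\int_0^1DE_{\theta_\star+tu}[u]\,dt$. By (7),
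$$
\|X\|_F^2\le\max_j\langle B_j[u],X\rangle+c_0\|u\|\|X\|_F.
$$
With (R3), this gives $\langle B_j[u],X\rangle\ge c\|u\|^2$ for some $j$. Integrating (8) yields $u^{\mathsf T}(\Psi_j(\theta_\star)-\Psi_j(\theta))\ge c\|u\|^2$. Hence $\psi(\theta)\ge c\|u\|-C\sqrt h$, which proves the distance bound.

The stored vectors and the first terms of (3) cost $O(Jd\sqrt\kappa)$ products. Each evaluation of all $\Psi_j$ then needs only $H_\theta Rz$. For affine models, $d+1$ products determine this vector for all $\theta$. ∎

### A.3 Warm Start Ascent

We use the following parameters.

- Choose $\alpha>0$ and $c_1\in(0,\frac14)$ such that Lemma 5 gives $\|I+\alpha\nabla^2\mathcal L\|_{\rm op}\le1-4c_1$ on $\mathcal B$. Put $q=1-c_1$.
- Choose $r=C\sqrt h\ge4\sqrt h$ such that $\hat\theta$ and the point from Lemma 6 lie within $r/8$ of $\theta_\star$. Put $r_t=rq^t$. Since $\omega$ is small, all points of $\Theta$ within $2r$ of $\theta_\star$ lie in $\mathcal B$.
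- Put $\eta=c_2\sqrt\gamma$, and let $T$ be the first index with $c_1r_T\le\eta$. Thus $T=O(\log(h/\gamma))$.
- Each solver call makes $m$ updates $v\leftarrow v+\beta(b-E_\theta v)$, where $b$ is the right-hand side. Choose constants $\beta,m$ such that $G_\theta=(I-\beta E_\theta)^m$ satisfies $\|G_\theta\|_{\rm op}\le\zeta\le\frac14$.

The small constants $c_2$ and $\zeta$ are fixed in Lemma 9. The constants $C$ in the error bounds do not depend on them.

Let $\mathrm{rd}(\theta)$ be the projection onto $\Theta$ of the point of $(\eta/\sqrt d)\mathbb Z^d$ nearest to $\theta$. It moves points of $\Theta$ by at most $\eta/2$. An ascent from $\bar\theta$ sets $\theta_0=\mathrm{rd}(\bar\theta)$ and
$$
\theta_{t+1}=\mathrm{rd}\big(\Pi_\Theta(\theta_t+\alpha g_t)\big)\qquad(t<T),
$$
and returns $\theta^+=\Pi_\Theta(\theta_T+\alpha g_T)$.

The sampling error of its fixed probe is
$$
e(\theta)_i=\tfrac12z^{\mathsf T}E_\theta^{-1}(\partial_iE_\theta)z-\tfrac12\operatorname{tr}(E_\theta^{-1}\partial_iE_\theta).
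$$

**Lemma 7.** *With probability at least $0.99$, $e$ is $C\sqrt{d/N}$-Lipschitz. Using $O(\sqrt\kappa\,d/\gamma)$ products, one can compute $\hat e$ such that $\|\hat e-e(\bar\theta)\|\le\eta$ with probability at least $0.99$.*

*Proof.* The first claim follows from (6), applied to the derivative of $e$ with $5d$ in place of $h$.

For the second, evaluate all matrices at $\bar\theta$, which is independent of $z$. The matrix $U_k=(I-G^k)E^{-1}$ is applied by $km$ solver updates. Put $Y_k(w)_i=\frac12w^{\mathsf T}U_k(\partial_iE)w$, so that $Y_0=0$. With fresh standard normal vectors $w_{kl}$, define
$$
\hat e=Y_K(z)-\sum_{k=1}^K2^{k-K}\sum_{l=1}^{2^{K-k}}(Y_k-Y_{k-1})(w_{kl}).
$$
Then $\hat e-e(\bar\theta)$ is a sum of independent centred quadratic forms. We have $\operatorname{Var}(w^{\mathsf T}Mw)\le2\|M\|_F^2$ and $\|U_k-E^{-1}\|_{\rm op}\le C4^{-k}$. Therefore
$$
\mathbb E\|\hat e-e(\bar\theta)\|^2\le Cd\Big(16^{-K}+\sum_k16^{-k}2^{k-K}\Big)\le Cd\,2^{-K}.
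$$
Choose $2^K$ of order $d/\eta^2$ and apply Markov's inequality. The number of whitened products is $O(\sum_kk2^{K-k})=O(2^K)$. ∎

With exact solves, (5) would equal $f(\theta_t)$, where $f=\nabla\mathcal L-e+\hat e$. Call a path $\theta_0,\dots,\theta_t$ with $t\le T$ *admissible* if its points lie in $\mathrm{rd}(\Theta)$, are within $2r$ of $\theta_\star$, and satisfy $\|\theta_j-\theta_{j-1}\|\le2r_{j-1}$.

**Lemma 8.** *Outside negligible events, $\|g_t-f(\theta_t)\|\le C\zeta r_t$ for every admissible path.*

*Proof.* Fix an admissible path and write $E_t,G_t$ for the matrices at $\theta_t$. The solver outputs are $v_t=P_t\tilde y$, $w_t=P_tz$ and $z_t=(I-\Gamma_t)z$, where
$$
P_t-E_t^{-1}=G_t(P_{t-1}-E_t^{-1}),\qquad P_{-1}=0,\qquad\Gamma_t=G_t\cdots G_0.
$$
Admissibility gives $\|E_t^{-1}-E_{t-1}^{-1}\|_{\rm op}\le Cr_t/\sqrt N\le Cq^t$. Since $\zeta\le q/2$, induction yields
$$
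\|P_t-E_t^{-1}\|_{\rm op}+\|\Gamma_t\|_{\rm op}\le C\zeta q^t.\tag{9}
$$
The mismatch $X_t=P_tE_t-I+\Gamma_t$ satisfies
$$
X_0=0,\qquad X_t=G_t\big(X_{t-1}+P_{t-1}(E_t-E_{t-1})\big).
$$
It is driven only by changes in the hyperparameters, which obey $\|E_t-E_{t-1}\|_F\le Cr_t$. Hence it is small even in Frobenius norm:
$$
\|X_t\|_F\le C\zeta r_t.\tag{10}
$$

For a unit vector $u$, put $B=DE_{\theta_t}[u]$ and
$$
M_1=P_t^{\mathsf T}BP_t-E_t^{-1}BE_t^{-1},\qquad M_2=P_t^{\mathsf T}B(I-\Gamma_t)-E_t^{-1}B.
$$
Then $2u^{\mathsf T}(g_t-f(\theta_t))=\tilde y^{\mathsf T}M_1\tilde y-z^{\mathsf T}M_2z$. Because $\operatorname{tr}(M_1E_t)-\operatorname{tr}M_2=\operatorname{tr}(P_t^{\mathsf T}BX_t)$, this equals
$$
\langle M_1,\tilde y\tilde y^{\mathsf T}-E_\star\rangle-\langle M_2,zz^{\mathsf T}-I\rangle+\langle M_1,E_\star-E_t\rangle+\operatorname{tr}(P_t^{\mathsf T}BX_t).\tag{11}
$$
By (9), both $M_i$ have Frobenius norm at most $C\zeta q^t$ and operator norm at most $C\zeta q^t/\sqrt N$. The last two terms of (11) are thus bounded by $C\zeta r_t$, using $\|E_\star-E_t\|_F\le Cr$ and (10). By Lemma 4, each of the first two is bounded by $C\zeta q^t\sqrt h\le C\zeta r_t$, uniformly in $u$, except with $\mathcal D_\star$-probability $e^{-2h}$.

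It remains to take a union bound. Counting lattice points by volume, the number of admissible paths is at most
$$
(T+1)(Cr/\eta)^{d(T+1)}\le\exp\big(Cd\log^2(h/\gamma)\big).
$$
This is at most $e^h$ for large $C_1$, because $h/d\ge C_1$ and $h/\gamma\le(h/d)^2$. ∎

**Lemma 9.** *Suppose that $\|\bar\theta-\hat\theta\|\le r/4$ and that the conclusions of Lemmas 5, 7 and 8 hold. Then $\|\theta^+-\hat\theta\|^2$ and $\mathcal L(\hat\theta)-\mathcal L(\theta^+)$ are both at most*
$$
\gamma/2+C(d/N)\|\bar\theta-\hat\theta\|^2.
$$

*Proof.* Since $d/N$ is small, $\Phi(\theta)=\Pi_\Theta(\theta+\alpha f(\theta))$ is $(1-3c_1)$-Lipschitz on $\mathcal B$. This does not require $f$ to be a gradient.

The maximiser satisfies $\hat\theta=\Pi_\Theta(\hat\theta+\alpha\nabla\mathcal L(\hat\theta))$. Thus $\Phi$ moves it by at most $\alpha\xi$, where
$$
\xi=\|\hat e-e(\hat\theta)\|\le\eta+C\sqrt{d/N}\,\|\bar\theta-\hat\theta\|.
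$$
Consequently, $\Phi$ preserves the part of $\Theta$ within $\alpha\xi/(3c_1)\le r/4$ of $\hat\theta$, and has a fixed point $\theta^\dagger$ there.

We claim that $\|\theta_t-\theta^\dagger\|\le r_t$ for $t\le T$. This holds for $t=0$. If it holds up to $t<T$, then the path so far is admissible. Choosing $\zeta$ small, Lemma 8 gives
$$
\|\theta_{t+1}-\theta^\dagger\|\le(1-3c_1)r_t+C\zeta r_t+\eta\le r_{t+1}.
$$
Likewise, $\|\theta^+-\theta^\dagger\|\le r_T\le\eta/c_1$.

The vectors $\hat\theta-\theta^+$, $\theta^+-\theta_T$ and $\nabla\mathcal L(\theta^+)-g_T$ therefore have norm at most $C(\xi+\eta)$. Concavity on $\mathcal B$ and the optimality condition for the projection give
$$
\begin{aligned}
\mathcal L(\hat\theta)-\mathcal L(\theta^+)&\le\nabla\mathcal L(\theta^+)^{\mathsf T}(\hat\theta-\theta^+)\\
&\le\big(\nabla\mathcal L(\theta^+)-g_T+\alpha^{-1}(\theta^+-\theta_T)\big)^{\mathsf T}(\hat\theta-\theta^+)\le C(\xi+\eta)^2.
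\end{aligned}
$$
Choosing $c_2$ small completes the proof. ∎

*Proof of Theorem 1.* The point from Lemma 6 lies within $r/4$ of $\hat\theta$. By Lemma 9, the first ascent ends at squared distance at most $\frac12+Cd\omega^2\le d\le r^2/16$ from $\hat\theta$. The second therefore has error at most $\gamma/2+Cd^2/N\le\gamma$. For large $C_1$, the excluded events have total probability below $0.1$.

Each ascent costs $O(\sqrt\kappa(d/\gamma+T))$ products, and $T=O(\log(2+\Delta)+\log(d/\gamma))$. Adding $O(d\sqrt\kappa)$ for the coordinates and the cost in Lemma 6 gives the result. ∎

### A.4 Proof of Theorem 2

Constants are now absolute. Let $p=\lceil16N\rceil$, and consider
$$
H_\theta=\bigoplus_{i=1}^d(K_i+\theta_iI_p),\qquad\Theta=[-\tfrac12,\tfrac12]^d,\qquad\theta_\circ=\theta_\star=0.\tag{12}
$$
With $|u|=\max_i|u_i|$, this model is $(2,N)$-regular whenever $I\preceq K_i\preceq\kappa I$ and $\operatorname{tr}K_i^{-2}\ge p/16$. Each product reveals at most one product with each $K_i$. Suppose that an algorithm succeeds with $Q$ products. We let $p\to\infty$ with $d,\kappa,\gamma$ fixed. All error terms are uniform over algorithms.

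The first case of the next lemma is the argument of Braverman et al. (2020). We write $\mathcal W_p(\nu,tI)$ for the Wishart law with $\nu$ degrees of freedom and scale $tI$.

**Lemma 10.** *Let $W\sim\mathcal W_p(\nu,tI)$ with $\nu\ge p\ge2$. Observe a pair $(y,v)$ with $v=Wy$, where either $y\ne0$ is fixed $(j=0)$, or $y\sim\mathcal N(0,W^{-1})$ $(j=1)$, or $v\ne0$ is fixed $(j=2)$.*

*Given the pair, $W'=W-vv^{\mathsf T}/(v^{\mathsf T}y)$ is Wishart on $y^\perp$, with scale $tI$ and $\nu'=\nu-1+j$ degrees of freedom. The density of the observation depends on $t$ only through the factor*
$$
t^{-(p\nu-(p-1)\nu')/2}\exp\big(-\|v\|^2/(2t\,v^{\mathsf T}y)\big).
$$
*A product with $W$ or $W^{-1}$ can be computed from one with $W'$ or $W'^{-1}$, respectively.*

*Proof.* The density of $W$ is proportional to $t^{-p\nu/2}(\det W)^{(\nu-p-1)/2}e^{-\operatorname{tr}W/(2t)}$. For fixed $y$, the map $W\mapsto(v,W')$ has constant Jacobian, and
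$$
\operatorname{tr}W=\frac{\|v\|^2}{v^{\mathsf T}y}+\operatorname{tr}W',\qquad\det W=\frac{v^{\mathsf T}y}{\|y\|^2}\det W',\tag{13}
$$
where the last determinant is taken on $y^\perp$.

For $j=1$, the density of $y$ given $W$ is $(\det W)^{1/2}$ times a function of $(y,v)$. For $j=2$, first draw $v$ independently from a positive density. The density of $y$ given $W$ is then $\det W$ times a function of $v$. In each case, $\det W'$ has exponent $(\nu'-p)/2$, which identifies its conditional law. Integrating out $W'$ gives the stated factor. For $j=2$, this proves the claim for almost every $v$, and rotation and scaling extend it to all $v\ne0$.

Finally, $W=W'+vv^{\mathsf T}/(v^{\mathsf T}y)$ and $W^{-1}v=y$. For $u\perp y$ and $w=W'^{-1}u$, we have $W^{-1}u=w-(v^{\mathsf T}w/v^{\mathsf T}y)\,y$. ∎

**The Term $d/\gamma$.** We may assume $Q\le\sqrt\kappa\,d/\gamma$. Put $\varrho=1-3/\sqrt\kappa\ge\frac12$ and
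$$
\nu=\lceil p/\varrho^2\rceil,\qquad a=\nu+Q(\nu-p+Q+1),\qquad\delta=\frac1{4\sqrt a}.
$$
Then $a/p\le4(1+6Q/\sqrt\kappa)+o(1)$. Draw independent uniform signs $\sigma_i$, and let
$$
K_i^{-1}=W_i\sim\mathcal W_p(\nu,t_iI),\qquad t_i=\frac{1+\sigma_i\delta}{4\nu},\qquad y_i\sim\mathcal N(0,K_i).
$$
The model is well specified. The extreme eigenvalues of $W_i$ converge to $(1\pm\varrho)^2/4$, and $p^{-1}\operatorname{tr}W_i^2\to(1+\varrho^2)/16$ (Bai and Silverstein, 2010). Hence the conditions after (12) hold with probability tending to one.

Reveal $y_i$ and $v_i=W_iy_i$ for free. In each block, apply Lemma 10 once with $j=1$ and then $Q$ times with $j=2$, replacing redundant queries by arbitrary new ones. The exponents of $t_i$ telescope, so the likelihood of everything observed is proportional to $\prod_it_i^{-a/2}e^{-Z_i/(2t_i)}$ for observable statistics $Z_i$. These are sufficient. As the likelihood integrates to one for all $(t_i)$, their Laplace transform shows that they are independent, with $Z_i\sim t_i\chi_a^2$.

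The KL divergence between the two possible laws of $Z_i$ tends to $a\delta^2=1/16$. By Pinsker's inequality, any guess of $\sigma_i$ is wrong with probability at least $0.4$. Consequently, at least $d/4$ guesses are wrong with probability at least $0.2$.

We now obtain guesses from $\tilde\theta$. Put $F=p(1+\varrho^2)/32\le p/16$ and
$$
S_i=\partial_i\mathcal L(0)=\tfrac12(\|v_i\|^2-\operatorname{tr}W_i)=O_P(\sqrt p).
$$
The likelihood separates over blocks. Its second derivatives at zero are $-F+o_P(p)$, and its third derivatives are uniformly $O_P(p)$. By Lemma 5, all points satisfying (2) are $O_P(p^{-1/2})$. Comparing $\tilde\theta$ with $(S_i/F)_i$ by Taylor expansion, (2) implies
$$
\sum_i\frac{(S_i-F\tilde\theta_i)^2}{2F}\le\gamma+o_P(1).\tag{14}
$$
Since $\operatorname{tr}W_i=p(1+\sigma_i\delta)/4+O_P(1)$, the observable quantity
$$
\tfrac12\|v_i\|^2-p/8-F\tilde\theta_i
$$
equals $(S_i-F\tilde\theta_i)+\sigma_ip\delta/8+O_P(1)$. Use its sign to guess $\sigma_i$. Each wrong guess contributes at least $p\delta^2/8-o_P(1)$ to (14).

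The event (2) and the event of $d/4$ wrong guesses occur together with probability at least $0.1-o(1)$. Hence $\gamma\ge cd/(1+6Q/\sqrt\kappa)$. For sufficiently small $\gamma$, this gives
$$
Q\ge c\sqrt\kappa\,d/\gamma.\tag{15}
$$

**The Term $\log\Delta$.** We adapt the moment matching and block Krylov reduction of Chewi et al. (2023), placing the perturbation in the targets instead of the matrix. We may assume $\Delta\ge1$ and $Q\le\sqrt\kappa\log p$. It suffices to treat $d=1$, since the other blocks can be well specified with $K_i=I$.

By a classical result of Chebyshev (see Meinardus, 1967), the best uniform approximation of $1/x$ on $[1,\kappa]$ by polynomials of degree at most $2Q+1$ has error
$$
\varepsilon=\frac{\kappa-1}{2\kappa}\rho^{2Q+1}.
$$
The alternation theorem gives $L=2Q+3$ points $\lambda_l\in[1,\kappa]$ and weights $\mu_l$ with
$$
\sum_l|\mu_l|=1,\qquad\sum_l\mu_l/\lambda_l=\varepsilon,\qquad\sum_l\mu_l\lambda_l^i=0\quad(0\le i\le2Q+1).\tag{16}
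$$
Put $m_l=\lceil p(|\mu_l|+1/L)/5\rceil$. Let $K_0$ be diagonal, with blocks $\lambda_lI$ of size $m_l+Q$ and a final identity block. For large $p$, we have $m_l\ge Q$, and the final block has size at least $p/2$.

Let $y_0$ have independent centred Gaussian entries, with variance one in the final block and $\lambda_l\tau_l$ in block $l$, where
$$
\tau_l=1+\sigma b\sqrt p\,\mu_l/m_l,\qquad b^2=\min(\Delta,\sqrt p)/5,\qquad\sigma=\pm1.
$$
Then $|\tau_l-1|\le3p^{-1/4}$, and the KL divergence from $\mathcal N(0,K_0)$ is at most $\sum_lm_l(\tau_l-1)^2\le5b^2\le\Delta$. The instance is $K_1=OK_0O^{\mathsf T}$ and $y=Oy_0$, with $O$ an independent Haar orthogonal matrix.

*The two signs are indistinguishable.* Generate $O$ only as it is needed. At each stage, it is fixed on a subspace $V$ and is conditionally Haar on $V^\perp$. To apply $O$ to a new direction, draw a uniform unit vector orthogonal to $OV$. To apply $O^{\mathsf T}$ to a new direction in product $j$, take the normalised projection onto $V^\perp$ of a fresh $z_j\sim\mathcal N(0,I)$.

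Write $z_0=y_0$. By induction, after $j$ products, $V$ lies in the span of the vectors $K_0^iz_k$ with $i,k\le j$. All coefficients in this simulation depend on these vectors only through their inner products. The algorithm's output is thus a randomised function, the same for both signs, of
$$
z_j^{\mathsf T}K_0^iz_k\qquad(0\le j,k\le Q,\ \ 0\le i\le2Q).
$$

Condition on $z_1,\dots,z_Q$ and the final block of $y_0$, whose laws do not depend on $\sigma$. In block $l$, split $y_0/\sqrt{\lambda_l}$ into $Q$ orthonormal coordinates in the span of the projected $z_1,\dots,z_Q$, and a remainder of squared length $\xi_l\sim\tau_l\chi^2_{m_l}$. These parts are independent. The inner products depend only on the $LQ$ coordinates and on the sums $\sum_l\lambda_l^{i+1}\xi_l$ with $0\le i\le2Q$.

The two laws of the coordinates are within total variation distance $C\sqrt{LQ}\,p^{-1/4}$. By the normal approximation to the $\chi^2$ density, the law of $\xi_l$ is within $C(m_l^{-1/2}+|\tau_l-1|)$ of $\mathcal N(m_l+\sigma b\sqrt p\,\mu_l,\,2m_l)$. Under these normal laws, (16) shows that the joint law of the sums does not depend on $\sigma$. Since $L=O(\sqrt\kappa\log p)$, the total variation distance between the two laws of the output tends to zero.

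*A successful output would distinguish them.* The score $\mathcal L'(0)$ has mean $\frac12\sigma b\varepsilon\sqrt p+o(1)$ and variance at most $p$. Apply Lemma 5 with $h=C\sqrt p$ and change measure as before. With probability at least $0.99$, all points satisfying (2) lie in an interval $[-c,c]$ on which $-Cp\le\mathcal L''\le0$.

If $b\varepsilon$ exceeds a large constant, then $\sigma\mathcal L'(0)$ exceeds a large multiple of $\sqrt p$ with probability at least $0.99$. In that case $\max\mathcal L>\mathcal L(0)+\gamma$, whereas $\mathcal L(\theta)\le\mathcal L(0)$ for all $\theta\in[-c,c]$ with $\sigma\theta\le0$. The sign of $\tilde\theta$ would then equal $\sigma$ with probability at least $0.88$, a contradiction.

Therefore $b\varepsilon\le C$. Since $5b^2\ge\sqrt\Delta$ and $\log(1/\rho)\le3/\sqrt\kappa$, we obtain
$$
Q+1\ge c\sqrt\kappa\,(\log\Delta-C).
$$
Together with (15), this proves Theorem 2. ∎

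### A.5 Proof of Theorem 3

Let $p=n/2$ and $K\sim\mathcal W_p(4p,I/(4p))$. Its spectrum lies in $[\frac15,3]$ with probability tending to one. Put $b=\exp(p^{-1}\mathbb E\log\det K)$. By Lemma 10 and (13), $\det K$ is a product of independent variables $\chi^2_{4p-j}/(4p)$ with $0\le j<p$. Hence $b\to\exp\int_0^1\log(1-t/4)\,dt\approx0.872$. Define
$$
H_\theta=\big((1-\theta)I+\theta K\big)\oplus\big((1-\theta)b+\theta\big)I,\qquad\theta\in[0,1],\quad\theta_\circ=0.
$$
On the spectral event above, this model is $(5,cn)$-regular, with $\kappa=2$ after rescaling by $1/b$.

For a small constant $\epsilon$, draw $y_1\sim\mathcal N(0,\epsilon^2I)$. The quadratic terms of $\mathcal L(0)$ and $\mathcal L(1)$ agree if
$$
\|y_2\|^2=\frac{y_1^{\mathsf T}K^{-1}y_1-\|y_1\|^2}{1/b-1}.
$$
Since $y_1^{\mathsf T}K^{-1}y_1/\|y_1\|^2\to4/3$, this value lies in $[2\epsilon^2p,3\epsilon^2p]$ with probability tending to one. Compute it to accuracy $o_P(1)$ using $O(\log p)$ Richardson iterations, and clip the result to that interval. Draw $y_2$ with uniform direction, and with squared length uniform within $1/p$ of the clipped value. Comparing radial densities shows that, given $K$, the KL divergence of $(y_1,y_2)$ from $\mathcal N(0,H_0)$ is $O(p)$.

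With $X=\log\det K-\mathbb E\log\det K$, we have $\mathcal L(1)-\mathcal L(0)=-X/2+o_P(1)$. Moreover, with probability tending to one,
$$
\mathcal L''\ge p(1-b)^2/2-C\|y\|^2\ge cp\qquad\text{on }[0,1].
$$
The maximum is then at an end point, and $\mathcal L(\frac12)$ is smaller by order $p$. If $|X|\ge\frac18$, any point satisfying (2) with $\gamma=\frac1{20}$ therefore lies on the side of $\frac12$ which reveals the sign of $X$.

Generating $y$ and running an algorithm with $Q$ products takes $Q'=Q+O(\log p)$ products with $K$. Suppose that $Q'\le p/640$. Repeated use of Lemma 10 with $j=0$ gives $X=X_1+X_2$. Here $X_1$ is the sum of the first $Q'$ centred logarithms of $\chi^2$ variables, and the remaining sum $X_2$ is independent of the output. Each summand has variance between $1/(2p)$ and $1/p$.

By the central limit theorem, with probability at least $0.3-o(1)$, $X_2$ has magnitude at least $\frac14$ and the opposite sign to the algorithm's prediction. By Chebyshev's inequality, $\mathbb P(|X_1|\ge\frac18)\le64Q'/p\le0.1$. Thus (2) fails with probability at least $0.2-o(1)$, a contradiction. Hence $Q\ge cn$. ∎
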